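# When robustness is risk-sensitivity in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami showed that iterated coherent risk measures and expected exponential utilities are the objectives of certain robust MDPs. We prove converses that assume no dynamic programming principle. First, we allow a robust MDP to have an arbitrarily coupled uncertainty set, with or without penalties. Whenever such sets can keep the robust value between two given risk-sensitive objectives on every MDP, a supremum of shifted iterated convex risk measures lies between the same two objectives. If the two objectives depend only on the distribution of the cumulative cost, exponential utilities suffice. Second, we allow the penalty to be an arbitrary function of the true and nominal distributions of the trajectory. If the robust value then depends only on the nominal distribution of the cumulative cost, the penalty can be replaced with a function of the Kullback-Leibler divergence. The only coherent risk measures that arise in this way are the entropic values at risk.

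## 1 Introduction

A planner who distrusts the expected cost of a Markov decision process (MDP) has two standard remedies. A robust MDP [12, 16] keeps the expectation and lets an adversary, called nature, alter the transition probabilities. A risk-sensitive MDP [8, 18] keeps the probabilities and replaces the expectation with a risk measure. Osogami [17] found two cases where the remedies coincide. Iterated coherent risk measures correspond to rectangular uncertainty sets, which constrain each state-action pair separately. Exponential utility corresponds to a Kullback-Leibler (KL) penalty. Later work covers general recursive coherent and convex risk measures [2, 21]. Chow et al. [3] sought a less conservative correspondence, between the conditional tail expectation (CTE) of the cumulative cost and a coupled budget of perturbations.

We determine how far this correspondence extends. The closest converse results assume a recursive structure. Dynamic consistency leads to recursive penalties [11], and compatibility with dynamic programming leads to rectangular sets [6]. Among functions of the cost distribution, time consistency or a Bellman equation leads to exponential utility [9, 14], and additivity over independent costs leads to mixtures of entropic risk measures [15]. These results leave open what a coupled uncertainty set can represent, because its value need not be recursive or additive. Nor do they say what it can approximate.

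We give an answer for each half of [17]. First, we treat uncertainty sets that are fixed before the policy is chosen and are otherwise arbitrary. We characterize exactly the pairs of risk-sensitive objectives between which the robust value can be kept. No convexity, monotonicity, or continuity is assumed of the objectives. Unions of rectangular models meet every such specification that can be met at all, with no loss. When the specification concerns the cost distribution, the KL-penalized model of [17] does so, provided that nature also chooses its parameter. See Section 2.

Second, we treat penalties that compare trajectory distributions, and hence depend on the policy. We characterize the functions of the cost distribution that such penalties represent. CTE is not among them. In particular, the interpretation in [3] needs an adversary with memory, and no other choice of divergence removes that need. See Section 3.

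## 2 Risk-sensitive representations of coupled uncertainty sets

An MDP has a finite horizon $N$, disjoint finite state sets $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_N$, finite action sets, real costs $c(s,a,s')$, and nominal transition probabilities $p_0(s'|s,a)$. A random cost is modeled by drawing it at an epoch of its own. Throughout, nominal distributions have finite support and rational probabilities, and policies are deterministic and Markov. A *model* is a transition kernel $p$, not necessarily rational, that vanishes wherever $p_0$ does. We write $\tilde C$ for the cumulative cost.

A *scenario* is a triple $(p,b,h)$ consisting of a model $p$, local penalties $b(s,a)\ge0$, and a global penalty $h\in\mathbb R$. We require $b(s,a)=0$ when $p_0(\cdot|s,a)$ is a point mass, since nature has nothing to alter there. An *uncertainty set* $\mathcal U$ is any nonempty set of scenarios. Its robust value is

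$$
V_{\mathcal U}(\pi)=\sup_{(p,b,h)\in\mathcal U}\Big\{\mathsf E_p^\pi\Big[\tilde C-\sum_{t=0}^{N-1}b(S_t,A_t)\Big]-h\Big\}. \tag{1}
$$

The set is *unpenalized* if always $b=0$ and $h=0$. All the robust MDPs in [17] have the form (1).

A *cost tree* is a finite rooted tree with nominal probabilities on its branches and real numbers at its leaves. We identify trees that differ by contracting a node with one branch, or by merging sibling branches that lead to identical subtrees and adding their probabilities. The nominal histories of a policy $\pi$ form a cost tree $T^\pi$, with $\tilde C$ at the leaves. An *objective* is any real function $R$ of cost trees. It is *static* if it depends only on the distribution of the leaf value $Y$, and we then write $R[Y]$.

A *convex risk measure* is a static objective $\rho$ that is monotone and convex on each finite probability space, with $\rho[0]=0$ and $\rho[Y+c]=\rho[Y]+c$. It is *coherent* if it is also positively homogeneous. Every convex risk measure is 1-Lipschitz in the maximum norm and satisfies

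$$
\mathsf E[Y]\le\rho\big[\mathsf E[Y|\mathcal G]\big]\le\rho[Y]\le\max Y \tag{2}
$$

for every partition $\mathcal G$. To see the middle inequality, split the space into equally likely points and average $Y$ over the permutations within blocks.

The *iterated* risk measure $\mathsf I_\rho$ assigns to a leaf its value, and to any other tree the $\rho$ of the values of its subtrees. Two families of $\rho$ appear in [17].

- For a concave nondecreasing $g$ with $g(0)=0$ and $g(1)=1$, the risk measure $\mathsf{CRM}_g[Y]=\sum_y y\,\{g(\Pr(Y\ge y))-g(\Pr(Y>y))\}$ is coherent. The choice $g(t)=\min\{t/\alpha,1\}$, with $0<\alpha<1$, gives $\mathsf{CTE}_\alpha$.
- The entropic risk measure is $\mathsf{ERM}_\gamma[Y]=\gamma^{-1}\ln\mathsf E[e^{\gamma Y}]$, with $\mathsf{ERM}_0=\mathsf E$ and $\mathsf{ERM}_\infty=\max$. It is continuous and nondecreasing in $\gamma\in[0,\infty]$, and it equals its own iteration. It is the robust value for the local penalties $b=\gamma^{-1}\mathrm{KL}(p\|p_0)$.

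We call a pair of objectives $(R_-,R_+)$ *attainable* if every MDP has an uncertainty set $\mathcal U$ such that

$$
R_-(T^\pi)\le V_{\mathcal U}(\pi)\le R_+(T^\pi)\quad\text{for all }\pi. \tag{3}
$$

The set may depend on the whole MDP, including its horizon and costs. The left inequality specifies the protection required, and the right one limits conservativeness. The case $R_-=R_+$ is exact equivalence, in the sense that all policies have equal values.

### 2.1 Special case of static objectives

For static objectives, attainability reduces to a formula with one parameter. The following theorem will be derived from the general case in Section 2.3.

**Theorem 1.** *Let $R_-$ and $R_+$ be static, and let $h(\gamma)=\sup_Y\{\mathsf{ERM}_\gamma[Y]-R_+[Y]\}$. The pair $(R_-,R_+)$ is attainable if and only if*

$$
R_-[Y]\le\sup_{\gamma\in[0,\infty]}\{\mathsf{ERM}_\gamma[Y]-h(\gamma)\}\quad\text{for all }Y. \tag{4}
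$$

*It is attainable with unpenalized sets if and only if $R_-\le\mathsf E\le R_+$ or $R_-\le\max\le R_+$.*

The second statement shows that coupling cannot cure conservativeness uniformly over MDPs. If unpenalized sets must guarantee more than the nominal mean for even one cost distribution, then no static upper bound on their values improves on the worst outcome.

**Corollary 1.** *A pair of positively homogeneous static objectives is attainable if and only if $\mathsf E$ or $\max$ lies between them.*

*Proof.* Sufficiency is immediate. Suppose that (4) holds. Since $R_+[0]=0$, we have $h\ge0$, so $R_-\le\max$. If $h(\gamma)<\infty$ for some $\gamma>0$, replacing $Y$ with $\lambda Y$ and letting $\lambda\to\infty$ gives $\max\le R_+$. Otherwise $h(0)$ is finite, hence zero by scaling, and $R_-\le\mathsf E\le R_+$. $\square$

For example, take $R_\pm[Y]=\mathsf{CTE}_\alpha[Y]\pm\varepsilon(\max Y-\min Y)$. Bernoulli costs show that attainability requires $\varepsilon\ge1-\alpha$, and the nominal expectation achieves this error. By this standard, no robust MDP of the form (1) approximates CTE better than the MDP with no uncertainty.

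### 2.2 General case of arbitrary objectives

We now let the objectives depend on the order in which randomness is revealed.

**Theorem 2.** *A pair of objectives $(R_-,R_+)$ is attainable if and only if there is a family of convex risk measures $\rho_j$ and real numbers $h_j$ such that*

$$
R_-(T)\le\sup_j\{\mathsf I_{\rho_j}(T)-h_j\}\le R_+(T)\quad\text{for all cost trees }T. \tag{5}
$$

*It is attainable with unpenalized sets if and only if (5) holds with coherent $\rho_j$ and $h_j=0$.*

The idea is to let one policy play a randomly selected copy of $T$, with different copies scheduled at different times. To meet the lower bound in (3), nature must either control the selection or perturb many copies. Another policy can then pass through those perturbations in succession. The upper bound in (3) therefore applies to their iteration.

**Lemma 1.** *Let $(R_-,R_+)$ be attainable. For every tree $T$, finite set of trees $\mathcal F$, and $\varepsilon\in(0,1)$, there are a convex risk measure $\rho$ and a number $h$ with*

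$$
\mathsf I_\rho(T)-h\ge R_-(T)-\varepsilon,\qquad \mathsf I_\rho(T')-h\le R_+(T')+\varepsilon\quad(T'\in\mathcal F). \tag{6}
$$

*In the unpenalized case, $\rho$ can be taken coherent and $h=0$.*

*Proof.* By splitting branches and extending leaves, we can draw all these trees as complete $n$-ary trees with equal branch probabilities, for a common $n\ge2$ and any sufficiently large depth. Draw the trees in $\mathcal F$ with a common depth $d\ge1$, and let $m$ be the number of internal nodes of each. Let all leaves lie in $[-B,B]$, and put

$$
\eta=\frac{\varepsilon}{(2B+2)d},\qquad A=B+|R_-(T)|+|R_+(0)|+2.
$$

Draw $T$ with depth at least $A/\eta$. By the Arzelà-Ascoli theorem, the 1-Lipschitz functions $[-B,B]^n\to[-B,B]$ can be partitioned into finitely many classes of uniform diameter at most $\eta$. Let $L$ be $m$ times the number of classes.

*The MDP.* Take a complete $nL$-ary *selector* tree with equal branch probabilities and depth at least $m+A/\eta^2$. Attach a copy of $T$ to each of its leaves. The resulting tree $\hat T$ is the same cost tree as $T$. Number its internal nodes in depth-first preorder, so that each copy occupies an interval.

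For each internal node $u$, create a state at epoch $2u-1$, which we call *device* $u$. Its only action leads at no cost to equally likely outcome states, one for each child of $u$. At $s_0$ and at each outcome state, the planner may move to any later device at no cost. The planner may instead stop and pay either zero or any leaf value of a tree in $\mathcal F\cup\{T\}$. Deterministic waiting states fill the unused epochs.

A policy can thus realize any $T'\in\mathcal F$ by assigning distinct devices to its internal nodes, increasing along each branch, and dividing the outcomes of each device equally among the $n$ children. There is also a policy that follows $\hat T$ itself.

Choose a scenario $(p,b,h)$ under which this last policy has value at least $R_-(T)-\eta$. We use this one scenario for the rest of the proof. Stopping at once shows that $h\ge-R_+(0)$. Let $q_u$ and $b_u$ be the outcome distribution and the penalty of device $u$. Let $W$ equal the leaf value at each leaf of $\hat T$, and define

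$$
W(u)=\sum_i q_u(i)W(ui)-b_u,
$$

where $ui$ is the $i$-th child of $u$. Then $W\le\max T\le B$. At the root $o$,

$$
W(o)-h\ge R_-(T)-\eta,\qquad W(o)-\eta\ge B-A. \tag{7}
$$

A *greedy* path always moves to a child with the largest $W$. Its step from $u$ increases $W$ by at least $b_u\ge0$. The total increase along a greedy path from $o$ is at most $A$. Hence that path contains $m$ selector nodes where the increase is at most $\eta^2$. At each of them, with $w_u=\max_iW(ui)$,

$$
b_u+\sum_iq_u(i)\,(w_u-W(ui))\le\eta^2. \tag{8}
$$

Call a child of such a node *good* if $W(ui)\ge w_u-\eta$. By (8), $b_u\le\eta^2$, and the good children have $q_u$-probability at least $1-\eta$.

*Case 1: each of these $m$ nodes has fewer than $L$ good children.* Given $T'\in\mathcal F$, assign the $m$ devices, in time order, to the internal nodes of $T'$ in preorder. Each child in $T'$ receives $L$ outcomes. We can therefore send all good outcomes toward a largest leaf of the current subtree. The resulting policy has value at least $\max T'-2Bd\eta-d\eta^2-h$ under our scenario, and this is at most $R_+(T')$ by (3). Together with (7), this gives (6) for $\rho=\max$.

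*Case 2: one of these nodes has at least $L$ good children.* Descending greedily from them, we find $L$ distinct copies of $T$ whose roots have $W\ge W(o)-\eta$. For such a copy $k$, let $\beta_k$ be the least penalty of its devices. The penalties along a greedy path through the copy sum to at most $A$, so $\beta_k\le\eta$.

For a device $u$ in the copy, let $g_u$ be the concave piecewise linear function for which $g_u(i/n)$ is the sum of the $i$ largest entries of $q_u$. Define the convex risk measure

$$
\rho_k=\beta_k+\max_{u\in\text{copy }k}\{\mathsf{CRM}_{g_u}-b_u\}. \tag{9}
$$

For $n$ equally likely values $x$, the number $\mathsf{CRM}_{g_u}[x]$ is the maximum of $\sum_iq_u(i)x_{\sigma(i)}$ over permutations $\sigma$. Backward induction in copy $k$ therefore gives $\mathsf I_{\rho_k}(T)\ge W(o)-\eta$. By (7), every $\rho_k$ satisfies the first inequality of (6).

By the choice of $L$, there are $m$ of these copies whose $\rho_k$ differ by at most $\eta$ on $[-B,B]^n$. Let $\rho$ be one of these risk measures. Given $T'\in\mathcal F$, assign the $m$ copies, in time order, to its internal nodes in preorder. At the node assigned to copy $k$, let $x$ list the values of $\mathsf I_\rho$ at the children. Choose the device $u$ and the permutation $\sigma$ that attain (9) at $x$, and send outcome $i$ to child $\sigma(i)$. Then

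$$
\sum_iq_u(i)x_{\sigma(i)}-b_u=\rho_k[x]-\beta_k\ge\rho[x]-2\eta .
$$

This policy realizes $T'$. By backward induction, its value under our scenario is at least $\mathsf I_\rho(T')-2d\eta-h$. Now (3) gives the second inequality of (6).

If $b=0$, the $\rho$ constructed in either case is coherent. $\square$

*Proof of Theorem 2.* Suppose that the pair is attainable, and fix $T$. By (2) and Tychonoff's theorem, the convex risk measures form a compact set under pointwise convergence, as do the coherent ones. The map $\rho\mapsto\mathsf I_\rho(T')$ is continuous, by induction and the Lipschitz property.

When $\mathcal F$ contains the leaf $0$, (6) confines $h$ to $[-R_+(0)-1,\ \max T-R_-(T)+1]$. By Lemma 1, the closed sets of pairs $(\rho,h)$ defined by (6) have the finite intersection property as $\mathcal F$ and $\varepsilon$ vary. A common point $(\rho_T,h_T)$ satisfies

$$
\mathsf I_{\rho_T}(T)-h_T\ge R_-(T),\qquad \mathsf I_{\rho_T}-h_T\le R_+\ \text{ on all trees}. \tag{10}
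$$

These pairs give (5).

The other direction is the known construction [17, 18, 21]. On a finite space, $\rho_j[Y]=\max_q\{\mathsf E_q[Y]-\rho_j^*(q)\}$, where the conjugate $\rho_j^*$ is nonnegative and takes only the values $0$ and $\infty$ if $\rho_j$ is coherent [5]. It vanishes on a one-point space. Let $\mathcal U$ consist of all $(p,b,h_j)$ for which $b(s,a)=\rho_j^*(p(\cdot|s,a))$ is finite, with the conjugate taken under $p_0(\cdot|s,a)$. For each $j$, backward induction gives the value $\mathsf I_{\rho_j}(T^\pi)-h_j$. $\square$

### 2.3 Relation between iterated risk measures and exponential utilities

A static objective ignores how the cost is revealed, so we may reveal it through many small fair bets. Limits of iterated risk measures over small steps are studied in [20]. We need bounds that hold without smoothness and preserve the cost distribution exactly. Let $Z$ be $\pm1$ with equal probabilities.

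**Lemma 2.** *Let $Y$ take $k$ distinct values, and let $\rho$ denote a convex risk measure.*

*(i) If $\rho[\delta Z]\ge\mathsf{ERM}_\gamma[\delta Z]$ for some $\delta>0$ and $0<\gamma<\infty$, then some tree $T$ with the distribution of $Y$ has $\mathsf I_\rho(T)\ge\mathsf{ERM}_\gamma[Y]-3(k-1)\delta$.*

*(ii) There are trees $T_1,T_2,\dots$ with the distribution of $Y$ and the following property. For each $0<\gamma<\infty$ there is a constant $c$ such that, for all $n$ and $\rho$, if $\rho[\delta Z]\le\mathsf{ERM}_\gamma[\delta Z]$ for all $\delta\in[0,c/n]$, then $\mathsf I_\rho(T_n)\le\mathsf{ERM}_\gamma[Y]+c/n$.*

*Proof.* (i) The case $k=1$ is trivial. Let $Y$ take two values $a<a'$, with $\Pr(Y=a')=\theta$, and put $w_0=\mathsf{ERM}_\gamma[Y]-2\delta$. If $w_0\le a$, any tree will do. Otherwise run the walk

$$
w_{t+1}=w_t+\delta Z_{t+1}-\mathsf{ERM}_\gamma[\delta Z],
$$

with independent signs, until it leaves $(a,a')$. The process $e^{\gamma w_t}$ is a bounded martingale. Hence the probability $\theta'$ of leaving at the top satisfies

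$$
\theta'e^{\gamma a'}+(1-\theta')e^{\gamma(a-2\delta)}\le e^{\gamma w_0}=\theta e^{\gamma(a'-2\delta)}+(1-\theta)e^{\gamma(a-2\delta)},
$$

so $\theta'<\theta$.

Truncate the walk at a time when the probability of not having left at the bottom is below $\theta$. Give those paths the leaf $a'$. End the other paths with a lottery on $\{a,a'\}$ that makes the total probability of $a'$ exactly $\theta$. Wherever the walk stops, $\mathsf I_\rho\ge w_t-\delta$. The hypothesis carries this inequality back to the root, which proves the case $k=2$.

For larger $k$, let $a'=\max Y$, let $Y'$ be $Y$ conditioned on $Y<a'$, and put $a=\mathsf{ERM}_\gamma[Y']$. Use the tree just constructed, replacing each leaf $a$ with the tree for $Y'$ given by induction.

(ii) Fill an urn with at least $n$ balls, labeled in the proportions of the distribution of $Y$. While more than one label is present, take the two smallest labels, and let a fair coin decide which of them takes one ball from the other. The proportions are martingales. The time $\tau$ at which one label remains has finite mean from every composition. Let $\bar\tau$ be the largest of these means, and fix an integer $t_0\ge n(\bar\tau+1)$.

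The tree $T_n$ runs the urn until time $\min\{\tau,t_0\}$ and then draws a ball as the cost. It has the distribution of $Y$. Consider the martingale

$$
M_t=(\text{urn average of }e^{\gamma\cdot\text{label}})+e^{\gamma\max Y}\,\mathsf E[\tau\mid\text{first $t$ tosses}]/t_0 .
$$

It is at least $e^{\gamma\min Y}$, and its increments are at most $2e^{\gamma\max Y}/n$ in absolute value. Put $w_t=\gamma^{-1}\ln M_t$. For a constant $c$ depending only on $\gamma$ and $Y$, we have $w_0\le\mathsf{ERM}_\gamma[Y]+c/n$, and the two successors of $w_t$ have the form $v\pm\delta$ with $\delta\le c/n$. The martingale property says that $v+\mathsf{ERM}_\gamma[\delta Z]=w_t$.

When the urn stops, $w_t$ is at least every remaining label. This follows from the first term of $M_t$ if $t=\tau$, and from the second otherwise. The hypothesis now carries $\mathsf I_\rho\le w_t$ back to the root. $\square$

*Proof of Theorem 1.* The right-hand side of (4) is at most $R_+$, so both sufficiency statements follow from Theorem 2.

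For necessity, fix $Y$ and take $T_n$ from Lemma 2(ii). Let $(\rho_n,h_n)$ satisfy (10) for $T_n$. The numbers $h_n$ lie in $[-R_+[0],\ \max Y-R_-[Y]]$. Define

$$
\gamma_n=\inf\{\gamma\in(0,\infty):\rho_n[\delta Z]\le\mathsf{ERM}_\gamma[\delta Z]\text{ for all }0\le\delta\le n^{-1/2}\},
$$

with $\inf\emptyset=\infty$. Pass to a subsequence along which $\gamma_n\to\gamma^\star\in[0,\infty]$ and $h_n\to h^\star$.

For $0<\gamma<\gamma^\star$ and large $n$, Lemma 2(i) applies to $\rho_n$ with some $\delta\le n^{-1/2}$. With (10), it gives $\mathsf{ERM}_\gamma-h^\star\le R_+$ on all distributions. Continuity extends this to $\gamma=\gamma^\star$. If $\gamma^\star=0$, the same inequality follows from $\mathsf E\le\mathsf I_{\rho_n}$. Thus $h(\gamma^\star)\le h^\star$.

For $\gamma^\star<\gamma<\infty$, Lemma 2(ii) and (10) give $R_-[Y]\le\mathsf{ERM}_\gamma[Y]-h^\star$. Continuity extends this to $\gamma=\gamma^\star$. If $\gamma^\star=\infty$, the same inequality follows from $\mathsf I_{\rho_n}\le\max$. This proves (4).

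In the unpenalized case, $h_n=0$ and $\rho_n[\delta Z]=\delta\rho_n[Z]$. Since $\mathsf{ERM}_\gamma[\delta Z]\le\gamma\delta^2/2$, each $\gamma_n$ is $0$ or $\infty$, and so is $\gamma^\star$. If $\gamma^\star=\infty$ for some $Y$, then $\max\le R_+$, while $R_-\le\max$ by (10). Otherwise $R_-\le\mathsf E\le R_+$. $\square$

## 3 Risk-sensitive representations of divergence penalties

We now let the penalty depend on the policy through the trajectories it generates. A *discrepancy* is any function $D(Q\|P)\in[0,\infty]$ of a nominal distribution $P$ and a distribution $Q$ on its support. We require only that $D$ be unchanged by relabeling the points and that $D(P\|P)=0$. Writing $P_p^\pi$ for the distribution of the trajectory under the model $p$, define

$$
V_D(\pi)=\sup_p\big\{\mathsf E_p^\pi[\tilde C]-D(P_p^\pi\,\|\,P_{p_0}^\pi)\big\}. \tag{11}
$$

The supremum is over parameters of the MDP. As noted in [17], uncertainty in these parameters is not obviously the same as uncertainty in the distribution of the cumulative cost.

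The difference can be large. Let $D$ be zero when $Q\le P/\alpha$ and infinite otherwise. This is the multiplicative budget of [3]. Consider $n$ independent fair costs in $\{0,1\}$, each drawn from a single state. If nature changes their means to $q_1,\dots,q_n$, the budget is $\prod_t(1+|2q_t-1|)\le1/\alpha$. Since $1+u\ge2^u$ on $[0,1]$,

$$
V_D\le\frac n2+\frac12\log_2\frac1\alpha .
$$

In contrast, $\mathsf{CTE}_\alpha[\tilde C]-n/2$ grows like $\sqrt n$. Already for $n=3$ and $\alpha=1/2$, the robust value is $2$ and the CTE is $9/4$. The identity in [3, Proposition 1] must therefore be read with history-dependent perturbations.

The KL divergence behaves differently. The entropic value at risk of radius $r\ge0$ has the two expressions [1]

$$
\mathsf{EVaR}_r[Y]=\max_{\mathrm{KL}(Q\|P)\le r}\mathsf E_Q[Y]=\inf_{0<\gamma<\infty}\Big\{\mathsf{ERM}_\gamma[Y]+\frac r\gamma\Big\}. \tag{12}
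$$

It is continuous in $r$ and equals $\max Y$ for large $r$. We put $\mathsf{EVaR}_\infty=\max$.

**Theorem 3.** *For a static objective $R$, the following are equivalent.*

*(a) Some discrepancy $D$ satisfies $V_D(\pi)=R(T^\pi)$ for every MDP and policy.*

*(b) There is a nondecreasing $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$ such that*

$$
R[Y]=\sup_{r\ge0}\{\mathsf{EVaR}_r[Y]-\varphi(r)\}\quad\text{for all }Y. \tag{13}
$$

*In that case, (a) holds with $D=\varphi(\mathrm{KL})$. The positively homogeneous objectives satisfying (a) are exactly $\mathsf{EVaR}_r$ for $0\le r\le\infty$.*

Assume (a) for the next two lemmas. The MDPs with $N=1$ give

$$
R[Y]=\sup_Q\{\mathsf E_Q[Y]-D(Q\|P)\}, \tag{14}
$$

so $R$ is a convex risk measure. We regard a vector $x\in\mathbb R^n$ as a random variable with $n$ equally likely values. Its *$\gamma$-tilt* is the distribution $q_i\propto e^{\gamma x_i}$. Its $\infty$-tilt is uniform on its largest coordinates.

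We first show that a worst case can always be taken to be a tilt. An independent cost serves as a thermometer, as in derivations of the Gibbs distribution from passivity [10]. Independence also drives the axiomatic derivations of entropy minimization in [4, 19]. Here the parameter of the tilt may vary with $x$ and may jump, so further steps are needed to recover $R$.

**Lemma 3.** *For each $x\in\mathbb R^n$ there is a $\gamma\in[0,\infty]$ such that the $\gamma$-tilt $q$ of $x$ satisfies $R[y]\ge R[x]+\mathsf E_q[y-x]$ for all $y\in\mathbb R^n$.*

*Proof.* For constant $x$, use (2). Otherwise put $d_i=\max x-x_i$. Let $a_i$ be an integer nearest to $d_i/\delta$, where $\delta>0$ is so small that $a_i\ge2$ whenever $d_i>0$. Let $K=(1+\max_ia_i)^2$, and let $\xi$ have support $\{0,-\delta,\dots,-K\delta\}$ and mean at least $-\delta$.

Consider the MDP that draws the cost $x_i$, moves to a single state, and then draws the cost $\xi$. Every model gives a product distribution. Let $Q$ be a limit point of a maximizing sequence in (11). It is a product distribution, and (14) gives

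$$
R[Y]\ge R[\tilde C]+\mathsf E_Q[Y-\tilde C] \tag{15}
$$

for every function $Y$ of the trajectory.

Suppose that $\tilde C(\omega)<\tilde C(\omega')$, and let $Y$ be $\tilde C$ with these two values replaced by their conditional mean. By (2) and (15), $\mathsf E_Q[Y-\tilde C]\le0$. This says that the likelihood ratio $Q/P$ at $\omega$ is at most that at $\omega'$.

Write the likelihood ratio at $(i,-k\delta)$ as $\ell_iu_k$. By the monotonicity just shown, $u_0>0$, and $\ell$ attains its maximum at an index with $d_i=0$. Scale that maximum to one. Since $(a_i-1)\delta<d_i<(a_i+1)\delta$, monotonicity also gives

$$
u_{k+a_i+1}\le\ell_iu_k,\qquad \ell_ju_k\le u_{k+a_j-1}
$$

for all $i$ and all $j$ with $d_j>0$, whenever the indices are in range. Iterating both inequalities from $k=0$ to the index $(a_i+1)(a_j-1)$ yields

$$
\ell_i\ge\ell_j^{(a_i+1)/(a_j-1)}. \tag{16}
$$

Let $\delta\to0$ along a sequence on which $\ell$ converges. Suppose that the limit has $\ell_j>0$ for some $j$ with $d_j>0$. Then (16) makes all its entries positive, and gives $\ell_i\ge\ell_j^{d_i/d_j}$ for all $i$ and all $j$ with $d_j>0$. Hence $\ell_i=e^{-\gamma d_i}$ for some $\gamma\in[0,\infty)$. Otherwise the limit is supported on the largest coordinates of $x$.

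Finally, take $Y=y_i$ in (15). Since $\xi\le0$, and $R[\tilde C]\ge R[x]-\delta$ by (2), we get $R[y]\ge R[x]-\delta+\mathsf E_q[y-x]$ with $q\propto\ell$. Now pass to the limit. In the second case, also average $q$ over permutations of the largest coordinates, which is allowed because $R$ is symmetric. $\square$

**Lemma 4.** *If $\mathsf{ERM}_\gamma[z]\le\mathsf{ERM}_\gamma[y]$ for all $0<\gamma<\infty$, then $R[z]\le R[y]$.*

*Proof.* Represent both distributions in $\mathbb R^n$. After adding an arbitrarily small constant to $y$, we may assume strict inequality for all $\gamma\in[0,\infty]$. We claim that, for large $J$,

$$
\frac1J\sum_{l=0}^{J-1}\sum_{i=1}^n(y_i-z_i)\exp\Big(\gamma\Big(z_i+\frac lJ(y_i-z_i)\Big)\Big)>0\quad\text{for all }\gamma\in[0,\infty). \tag{17}
$$

The negative terms have exponents at most $\gamma\max z$. For an $i$ with $y_i=\max y$, a fraction of the $l$ that is bounded away from zero gives exponents at least $\gamma(\max y+\max z)/2$. So (17) holds beyond some $\gamma_0$ that is the same for all large $J$. On $[0,\gamma_0]$, the left-hand side converges uniformly to $\gamma^{-1}\sum_i(e^{\gamma y_i}-e^{\gamma z_i})$. This function is positive, including its continuous extension to zero. The claim follows.

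Fix such a $J$, large enough that the level $l=J-1$ has a coordinate above $\max z$. For $K>J$, define $x^t\in\mathbb R^{n\times K}$ by

$$
x^t_{ik}=z_i+\min\Big\{1,\max\Big\{0,\frac{t-k}J\Big\}\Big\}(y_i-z_i).
$$

For $J\le t<K$, the step from $x^t$ to $x^{t+1}$ moves exactly one column at each level $l=0,\dots,J-1$. By (17), its mean is positive under every finite tilt of $x^t$. Its mean is nonnegative under the $\infty$-tilt, because coordinates above $\max z$ never decrease. Lemma 3 gives $R[x^J]\le R[x^K]$.

All but at most $J$ columns of $x^J$ equal $z$. Averaging each row and using (2), we obtain $R[x^J]\ge R[z]-\epsilon_K$, where $\epsilon_K=nJ\|y-z\|_\infty/K$.

All but at most $J$ columns of $x^K$ equal $y$. The sum of its $s$ largest entries thus exceeds the corresponding sum for $K$ copies of $y$ by at most $K\epsilon_K$. For $s\le K$ there is no excess, because no entry exceeds $\max y$. Hence $x^K$ is weakly submajorized by $K$ copies of $y+\epsilon_K$. Symmetric nondecreasing convex functions preserve this order [13], so $R[x^K]\le R[y]+\epsilon_K$. Let $K\to\infty$. $\square$

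*Proof of Theorem 3.* Assume (b). By (12), $R[\tilde C]$ is the supremum of $\mathsf E_Q[\tilde C]-\varphi(\mathrm{KL}(Q\|P_{p_0}^\pi))$ over all trajectory distributions $Q$. Given $Q$, let $p(s'|s,\pi(s))=Q(S_{t+1}=s'\mid S_t=s)$ where this is defined, and let $p=p_0$ elsewhere. Then $P_p^\pi$ and $Q$ agree on each pair of consecutive states. They therefore have the same expected cost, and

$$
\mathrm{KL}(Q\|P_{p_0}^\pi)=\mathrm{KL}(Q\|P_p^\pi)+\mathrm{KL}(P_p^\pi\|P_{p_0}^\pi).
$$

The supremum can thus be restricted to models, which proves (a) with $D=\varphi(\mathrm{KL})$.

Now assume (a). For rational $\theta\in(0,1]$, let $\Lambda_{\theta,L}$ be $0$ with probability $\theta$ and $-L$ otherwise. Put

$$
\psi(\theta)=-\lim_{L\to\infty}R[\Lambda_{\theta,L}]\in[0,\infty].
$$

Fix $x\in\mathbb R^n$, and write $G(\theta)=\mathsf{EVaR}_{\ln(1/\theta)}[x]$. We will show that

$$
R[x]=\sup_\theta\{G(\theta)-\psi(\theta)\}. \tag{18}
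$$

This gives (13) with $\varphi(r)=\inf\{\psi(\theta):\theta\le e^{-r}\}$, which is nondecreasing and vanishes at zero.

*Lower bound in (18).* For $\theta=1$, use (2). For $\theta<1$, translate $x$ so that $G(\theta)=\varepsilon>0$. Put $c=|\mathsf E[x]|+1$. By (12) and the inequality $e^u\ge1+u$,

$$
\mathsf E[e^{\gamma x}]\ge\max\{\theta e^{\gamma\varepsilon},\,1-c\gamma\}.
$$

Let $\gamma_0=(1-\theta)/(2c)$, and choose $L$ with $e^{-\gamma_0L}\le\min\{1/2,\ \theta(e^{\gamma_0\varepsilon}-1)\}$. Then $\theta+(1-\theta)e^{-\gamma L}$ is at most $1-c\gamma$ on $[0,\gamma_0]$, by convexity. It is at most $\theta e^{\gamma\varepsilon}$ on $[\gamma_0,\infty)$. Lemma 4 gives

$$
R[x]\ge R[\Lambda_{\theta,L}]\ge G(\theta)-\varepsilon-\psi(\theta).
$$

The outer inequality is unaffected by translation of $x$, and $\varepsilon$ is arbitrary.

*Upper bound in (18).* We deform $x$ toward a two-valued vector by varying three values at a time. Similar variations are used in extremal problems for entropy [7]. Fix $L>-\min x$, and define the continuous functions

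$$
e(y)=\max\Big\{0,\ \sup_{0<\gamma<\infty}\big(\mathsf{ERM}_\gamma[y]-\mathsf{ERM}_\gamma[x]\big)\Big\},\qquad F(y)=R[y]-e(y).
$$

Call a coordinate of $y$ *intermediate* if it lies strictly between $-L$ and $\max y$. Consider the vectors $y\in[-L,\infty)^n$ with $F(y)\ge R[x]$, of which $x$ is one. Choose such a vector $y^0$ with the fewest intermediate coordinates. We claim that it has at most one.

Suppose otherwise. Number the coordinates so that $y^0_2$ is a largest intermediate coordinate, $y_1^0$ is another intermediate coordinate, and $y^0_3=\max y^0$. Let $\Gamma$ index the largest coordinates of $y^0$. Consider the compact set of vectors that have a common value $y_3$ on $\Gamma$, agree with $y^0$ outside $\{1,2\}\cup\Gamma$, and satisfy

$$
-L\le y_1\le y_1^0,\qquad y_2^0\le y_2\le y_3\le y_3^0 .
$$

For $\varepsilon>0$, let $y$ maximize $F(y)-\varepsilon y_1$ on this set. We show that $y_1=-L$ or $y_2=y_3$.

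If neither holds, let $\gamma^\star$ be given by Lemma 3 at $y$, and define a direction $v$ whose unlisted entries are zero. For $\gamma^\star=\infty$, put $v_1=-1$. For finite $\gamma^\star$, put

$$
v_1=-(y_3-y_2)e^{-\gamma^\star y_1},\qquad v_2=(y_3-y_1)e^{-\gamma^\star y_2},\qquad v_i=-\frac{y_2-y_1}{|\Gamma|}e^{-\gamma^\star y_3}\quad(i\in\Gamma).
$$

In both cases $v_1<0$, and $y+sv$ is feasible for small $s>0$. The mean of $v$ under the $\gamma^\star$-tilt is zero, so $R[y+sv]\ge R[y]$. Moreover, $\sum_iv_ie^{\gamma y_i}\le0$ for every finite $\gamma$. When $\gamma^\star$ is finite, this is the convexity of $u\mapsto e^{(\gamma-\gamma^\star)u}$.

Thus $s\mapsto\mathsf{ERM}_\gamma[y+sv]$ has a nonpositive derivative at zero. Its second derivative is $\gamma$ times the variance of $v$ under the $\gamma$-tilt of $y+sv$. For small $s$, the coordinates in $\Gamma$ exceed all others by a fixed $\Delta>0$, and $v$ is constant on $\Gamma$. The second derivative is therefore at most $4n\|v\|_\infty^2\gamma e^{-\gamma\Delta}$, which is bounded uniformly in $\gamma$. It follows that $F(y+sv)\ge F(y)-O(s^2)$. The term $-\varepsilon y_1$ gains a positive multiple of $s$, which contradicts maximality.

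Hence $y_1=-L$ or $y_2=y_3$. Also, $F(y)\ge F(y^0)-\varepsilon(y_1^0+L)$. A limit point as $\varepsilon\to0$ has $F\ge R[x]$ and fewer intermediate coordinates than $y^0$. This contradiction proves the claim.

Let $y^0$ have $k$ coordinates equal to its maximum $\bar y$, and put $\theta'=\min\{1,(k+1)/n\}$. We have $\bar y\ge F(y^0)\ge R[x]$, so monotonicity gives $R[y^0]\le\bar y+R[\Lambda_{\theta',L+R[x]}]$. Since $\mathsf{ERM}_\gamma[y^0]\ge\bar y+\gamma^{-1}\ln(k/n)$, (12) gives $e(y^0)\ge\bar y-G(k/n)$. Therefore

$$
R[x]\le F(y^0)\le G(k/n)+R[\Lambda_{\theta',L+R[x]}].
$$

Let $L\to\infty$ along a sequence on which $k$ is constant. We obtain $R[x]\le G(k/n)-\psi(\theta')$, with $|\theta'-k/n|\le1/n$. Repeating the coordinates of $x$ makes $n$ arbitrarily large without changing $G$ or $R[x]$. The function $G$ is uniformly continuous on $(0,1]$, because it is continuous and is constant near zero. This proves (18).

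Finally, let $R$ in (13) be positively homogeneous. Replace $Y$ with $\lambda Y$, divide by $\lambda$, and let $\lambda\to\infty$. This gives $R=\mathsf{EVaR}_{r^\star}$ with $r^\star=\sup\{r:\varphi(r)<\infty\}$. Conversely, every $\mathsf{EVaR}_r$ has the form (13). $\square$

Lemma 3 also settles the static versions of the coherent risk measures in [17]. At a vector with $n\ge3$ distinct coordinates, the gradient of $\mathsf{CRM}_g$ depends only on their order. It can be a tilt for every choice of the gaps only if it is uniform or a point mass. Thus $g(1/n)\in\{1/n,1\}$ for every $n\ge3$, and concavity leaves only the expectation and the maximum.

## 4 Conclusion

The two equivalences of [17] are the building blocks of all others in the settings considered here. For uncertainty sets fixed in advance, iterated convex risk measures account for every attainable pair of risk-sensitive bounds, and exponential utilities account for every static pair. For penalties on trajectory distributions, functions of the KL divergence account for every static objective. CTE has a representation of neither kind. It needs a larger state space or an adversary who remembers the history.

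Section 2 quantifies over all MDPs, and its proofs use long horizons and many actions. A coupled uncertainty set can still be useful on a particular MDP. Our objectives also ignore deterministic waiting, which excludes risk parameters tied to the epoch. Theorem 3, in contrast, needs its hypothesis only for MDPs with at most three epochs and no choice of action.

Giving nature memory changes the answer. By Corollary 1, no fixed uncertainty set represents $\mathsf{EVaR}_r$ for $0<r<\infty$, but one bit of memory suffices. Nature picks a policy $\pi^\star$ and a model $p$ with $\mathrm{KL}(P_p^{\pi^\star}\|P_{p_0}^{\pi^\star})\le r$. It follows $p$ until the planner first departs from $\pi^\star$, and follows $p_0$ afterward. By the chain rule, the divergence is at most $r$ under every policy, and Theorem 3 shows that the resulting value is exactly $\mathsf{EVaR}_r$. Which risk measures can be represented with a bounded number of bits remains open.
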